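\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal High-Probability Regret of Gaussian Process\\ Active Learning on a Finite Search Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest cumulative regret that can be guaranteed with probability $1-\delta$ when a Gaussian process on a fixed finite set is maximized from $T$ queries with noise variance $\sigma^2$. Let $d$ be the rank of the increments of the process. If $T\to\infty$ and $\delta\sqrt T\to0$, the optimal regret is asymptotic to
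\[
\sigma\sqrt{2T\max_{1\le j\le d}\ j\log\frac{1}{\delta\,T^{j/2}}}.
\]
If $T\ge\delta^{-2}$ and $\delta$ is small, it is of order $1/\delta$, whatever the horizon. The upper bounds hold for every kernel. The lower bounds hold for every algorithm, provided that the support of the prior contains the constant functions. For nonsingular kernel matrices, which include the Gaussian and Mat\'ern cases, our algorithm attains the leading constant within a factor $1+\epsilon$ at all horizons simultaneously. It also retains the regret bound of GP-UCB. These results replace the bound stated by Chen, Sabato and Kong for their GP-ACB algorithm, which we show fails on a two-point search space.
\end{abstract}

\section{Introduction}

In this paper, we find the best possible high-probability regret bound for Gaussian process (GP) active learning on a finite search space $D$. The learner queries points $x_1,x_2,\dots$, observes noisy values of a function $f$ drawn from a known GP, and incurs the regret $R_T=\sum_{t\le T}(\max f-f(x_t))$. Chen, Sabato and Kong \cite{chen} use this model for the falsification step of requirement mining. There, each query is a costly simulation of a cyber-physical system, and $-f$ is the robustness degree of a temporal logic formula.

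The reference result is due to Srinivas et al.\ \cite{srinivas}. Their GP-UCB algorithm satisfies
\begin{equation}\label{eq:ucb}
\Pr\{R_T\le\sqrt{C_1T\beta_T\gamma_T},\ \forall T\ge1\}\ge1-\delta,
\end{equation}
where $\beta_T=2\log(|D|T^2\pi^2/(6\delta))$, $C_1=8/\log(1+\sigma^{-2})$, and $\gamma_T$ is the maximum information gain. For a fixed kernel on a finite set, this bound has order $\sqrt{T\log T\,\log(T/\delta)}$. The GP-ACB algorithm of \cite{chen} shrinks the exploration bonus by a data-dependent factor. Theorem~1 of \cite{chen} states that the bound then improves by a factor $\sqrt n$, with confidence $1-\delta^m$, where $m$ and $n$ are the smallest and largest factors used. This raises the question of how far adaptive confidence levels can lower \eqref{eq:ucb}.

Later work has improved \eqref{eq:ucb} in several ways. In expectation, randomized confidence levels give $O(\sqrt{T\gamma_T\log|D|})$ \cite{takeno23,zheng}. On continuous domains, smooth priors admit high-probability bounds of order $\sqrt T$ up to logarithms \cite{scarlett,iwazaki,takeno26}. The dependence of those bounds on $\delta$ is not explicit, and \cite{iwazaki,takeno26} both raise high-probability lower bounds in the Bayesian setting as an open problem.

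On a finite set one can also use results for multi-armed bandits. Their worst-case rate is $\sqrt{|D|T\log(1/\delta)}$ up to constants and further logarithms; see \cite{auer,neu} for upper bounds and \cite{gerchinovitz,simchi,bongole} for lower bounds and tail trade-offs. Abbasi-Yadkori et al.\ \cite{abbasi} prove a horizon-free bound in which a point with gap $\Delta$ contributes $O(\Delta+\Delta^{-1}\log(|D|/(\Delta\delta)))$. Under a GP prior, this yields $O(\delta^{-1}\log(1/\delta))$. Lai \cite{lai} and Atsidakou et al.\ \cite{atsidakou} integrate gap-dependent bounds over the prior, but they study the expected regret. None of these results determines the optimal Bayesian regret jointly in $T$ and $\delta$.

\paragraph{Contributions}
Our \emph{main} contribution is this joint dependence (Theorems \ref{thm:upper} and \ref{thm:lower}, and Corollary \ref{cor}). It is governed by
\begin{equation}\label{eq:Lambda}
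\Lambda(T,\delta)=\max_{j\in\{0,1,\dots,d\}}\ j\Big(\log\frac1\delta-\frac j2\log T\Big),
\end{equation}
where $d\le|D|-1$ is the rank of the increments of $f$. Suppose the support of the prior contains the constants. For all $T$ and all small $\delta$, the optimal regret has order $\min\{\sqrt{T(1+\Lambda)},1/\delta\}$. When $T\to\infty$ and $\delta\sqrt T\to0$, it equals $(1+o(1))\sigma\sqrt{2T\Lambda}$. The formula changes at each of the $d$ confidence levels $\delta=T^{-1/2},T^{-3/2},\dots,T^{-(d-1/2)}$.

\emph{Second}, our upper bound holds for all $T$ on a single event, as \eqref{eq:ucb} does, and it contains \eqref{eq:ucb}. For a nonsingular kernel matrix, its leading constant is optimal at every horizon. For a singular one, it is optimal at any one prescribed horizon and within a factor $3/2$ at all later ones.

\emph{Third}, we show that the algorithm has to change. GP-ACB has linear regret with a probability that does not tend to zero with $\delta$.

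\paragraph{Organization}
Section \ref{sec:prelim} collects background, and Section \ref{sec:problem} states the problem. Section \ref{sec:alg} presents the algorithm and proves the upper and lower bounds. Section \ref{sec:cases} works through examples, including the counterexample for GP-ACB. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Processes}

Let $N=|D|$, and let $f\sim\mathcal N(0,K)$ on $\mathbb R^D$, where $K=(k(x,x'))$ and $k(x,x)\le1$. Query $x_t$ returns $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$, with $\sigma>0$. We merge points at which $f$ agrees almost surely, and assume that $N\ge2$ points remain. The maximizer $x^*$ is then almost surely unique. Put $\Delta_x=f(x^*)-f(x)$.

Let $m_t$ and $\sigma_t$ be the posterior mean and standard deviation. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}(k(x_s,x_t))_{s,t\le T})$ over all query sequences. GP-UCB queries a maximizer of $m_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. Every query sequence satisfies
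\begin{equation}\label{eq:info}
\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4;
\end{equation}
see \cite[Lemma 5.3 and the proof of Lemma 5.4]{srinivas}.

\subsection{Designs}

Let $H$ be the column space of $K$, which is the support of $f$. For nonempty $S\subseteq D$, let $H_S$ be the span of the constants and of the restrictions of $H$ to $S$. Put
\[
d(S)=\dim H_S-1,\qquad d=d(D).
\]
Equivalently, $d(S)$ is the rank of the covariance matrix of $(f(x)-f(x_0))_{x\in S}$, for any $x_0\in S$. It is monotone in $S$, and $d(S)\ge1$ if $|S|\ge2$. If $K$ is nonsingular, then $d=N-1$ and $H$ contains the constant function $\mathbf 1$.

For a probability vector $p$ on $S$, write $\ip pg=\sum_xp(x)g(x)$. Suppose that $(g,g')\mapsto\ip p{gg'}$ is an inner product on $H_S$, as it is when $p$ is positive. Choose an orthonormal basis $\mathbf 1,e_1,\dots,e_{d(S)}$, and set $v_p=\sum_ie_i^2$. Then
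\begin{equation}\label{eq:lev}
\ip p{v_p}=d(S),\qquad v_p(x)\le\frac1{p(x)}-1.
\end{equation}
The identity is the trace identity of optimal design \cite{kw}. The inequality is Bessel's inequality for the indicator of $x$, so it is an equality when $H_S=\mathbb R^S$.

\subsection{Maximal Inequalities}

Let $M_n$ be a martingale started at $0$, with conditionally Gaussian increments and predictable variance $\sigma^2W_n$. For $u,s>0$,
\begin{align}
\Pr\{\exists n:\ M_n\ge u,\ W_n\le s\}&\le e^{-u^2/(2\sigma^2s)},\label{eq:max1}\\
\Pr\{\exists n:\ M_n\ge uW_n,\ W_n\ge s\}&\le e^{-su^2/(2\sigma^2)}.\label{eq:max2}
\end{align}
Both follow from Ville's inequality for $\exp(\mu M_n-\mu^2\sigma^2W_n/2)$, with $\mu=u/(\sigma^2s)$ and $\mu=u/\sigma^2$ respectively.

\section{Regret Minimization Problem Formulation}\label{sec:problem}

An algorithm chooses each query from the past observations and its own randomness. Probabilities are taken over $f$, the noise and this randomness.

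\begin{problem}
Given $K$ and $\sigma$, determine, for $T\ge1$ and $\delta\in(0,1)$,
\[
Q_T(\delta)=\inf\big\{r:\ \text{some algorithm satisfies }\Pr\{R_T>r\}\le\delta\big\},
\]
where the algorithm may depend on $T$ and $\delta$.
\end{problem}

Any function of $T$ that can replace the bound in \eqref{eq:ucb}, for any algorithm, is at least $Q_T(\delta)$. Since $R_T$ is nonnegative and nondecreasing in $T$, so is $Q_T(\delta)$.

Write $L=\log(1/\delta)$, and define $\Lambda(T,\delta)$ by \eqref{eq:Lambda} for all real $T\ge1$. Then
\begin{equation}\label{eq:Lfacts}
(L-\tfrac12\log T)_+\le\Lambda(T,\delta)\le d\,(L-\tfrac12\log T)_+ .
\end{equation}
In particular $1+L\le T(1+\Lambda)$, and $\Lambda=0$ for $T\ge\delta^{-2}$.

The following picture motivates \eqref{eq:Lambda}. The best values of $f$ are nearly tied in $j$ independent directions with prior probability about $T^{-j/2}$. Given such a tie, the noise forces regret $r$ with probability about $\exp(-r^2/(2j\sigma^2T))$. The product must be at most $\delta$ for each $j$. An optimal algorithm should therefore detect $j$ and use the confidence level $\Lambda/j$.

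Below, $C_N$ denotes constants that depend only on $N$. The letters $C$ and $c$ denote positive constants that may depend on $K$, $\sigma$ and the accuracy parameter, but never on a horizon or on $\delta$. Their values may change from line to line.

\section{Active Learning Algorithm}\label{sec:alg}

In this section, we introduce Gaussian Process Adaptive Confidence Matching (GP-ACM), bound its regret, and prove a matching lower bound.

\subsection{Gaussian Process Adaptive Confidence Matching Algorithm}

The algorithm borrows three devices: successive elimination \cite{evendar}, regret matching \cite{hart}, and a variance bonus added to unbiased reward estimates \cite{auer,bartlett}. Confidence levels that decrease with the sample size, or that adapt to the number of competing arms, appear in \cite{lai,audibert,lattimore}. Here the level is set by the prior probability of the tie that the algorithm currently faces.

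The parameters are a small $\kappa\le1/(4N)$, a large $A\ge N^2/\kappa^4$, a warm-up length $T_1$, and a target horizon $T_*\ge1$. Put
\begin{gather*}
\theta=\kappa^4,\qquad t_0=N\lceil\kappa^{-5}\rceil,\qquad n_b=\lceil\theta t_{b-1}\rceil,\qquad t_b=t_{b-1}+n_b,\\
\lambda(t)=A+\Lambda(t,\delta),\qquad\lambda_b=\lambda(t_b),\qquad h_b=2\sigma\sqrt{\frac{\lambda_b}{\kappa t_b}},\qquad\cE(t)=\sigma\sqrt{2t\lambda(t)}.
\end{gather*}

\medskip\noindent\textbf{Algorithm 1: GP-ACM.}
Run GP-UCB for $T_1$ rounds. Then begin the \emph{main stage}, with the clock reset and the earlier data discarded. Query each point $t_0/N$ times, and set $S_0=D$, $U_0\equiv0$, $V_0\equiv t_0$. For $b=1,2,\dots$, do the following.
\begin{enumerate}
\item Let $\hat\mu(x)$ be the average of all main-stage observations at $x$. If $t_{b-1}<(A/\delta)^2$, set
\[
S_b=\{x\in S_{b-1}:\ \hat\mu(x)\ge\textstyle\max_{S_{b-1}}\hat\mu-2h_{b-1}\}.
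\]
Otherwise, let $S_b$ consist of one maximizer of $\hat\mu$ on $S_{b-1}$. If $|S_b|=1$, query that point forever. If not, we say that batch $b$ is \emph{executed}, and continue.
\item Let $q_b$ be the probability vector on $S_b$ proportional to $(U_{b-1})_+$. Take it uniform if $(U_{b-1})_+$ vanishes on $S_b$.
\item Choose a probability vector $p_b\ge(1-2N\kappa)q_b+\kappa$ on $S_b$ such that every $n_bp_b(x)$ is an integer. Query each $x\in S_b$ exactly $n_bp_b(x)$ times.
\item Using the basis $(e_i)$ associated with $(S_b,p_b)$, compute
\[
\hat g_b=\sum_{i=1}^{d(S_b)}e_i\sum_{t_{b-1}<t\le t_b}e_i(x_t)y_t,\qquad V_b=V_{b-1}+n_bv_{p_b},\qquad J_b=\max_{1\le i\le b}d(S_i)\Big(\frac{t_i}{t_b}\Big)^{\theta}.
\]
\item Form the bonus $c_b=\sigma\sqrt2\,\alpha_bw_b$, where
\begin{align*}
\alpha_b&=\sqrt{\lambda_b/J_b},&w_b&=\sqrt{V_b}-\sqrt{V_{b-1}}&&\text{if }d=N-1,\\
\alpha_b&=\sqrt{\lambda_b}/J_b,&w_b&=\frac{n_bv_{p_b}}{2\sqrt{\max(t_b,T_*)}}&&\text{if }d<N-1.
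\end{align*}
\item On $S_b$, set $u_b=\hat g_b+c_b-\ip{q_b}{\hat g_b+c_b}$ and $U_b=U_{b-1}+u_b$.
\end{enumerate}

Step 3 is feasible. Indeed $\kappa n_b\ge1$, so the required counts, rounded up, sum to at most $(1-N\kappa)n_b+N\le n_b$. The step guarantees
\begin{equation}\label{eq:pq}
p_b\ge\kappa,\qquad q_b\le(1+4N\kappa)p_b,\qquad\|p_b-q_b\|_1\le4N\kappa.
\end{equation}

If $d=N-1$, the target horizon is not used, and we set $T_*=1$ and $\omega\equiv1$. If $d<N-1$, we set
\[
\omega(T)=\tfrac32-\tfrac12\sqrt{T_*/T}\qquad(T\ge T_*).
\]
In both cases $\omega(T_*)=1$ and $\omega\le3/2$.

\subsection{Regret Bound of GP-ACM}

The lemmas in this subsection concern the main stage. The constants $C$ in Lemmas \ref{lem:sum}--\ref{lem:noise} and their proofs do not depend on $A$.

We first record some elementary facts. We have $\theta t_{b-1}\le n_b\le2\theta t_{b-1}$ and $(4/\kappa)^\theta\le1+\kappa$. For $1\le s\le t$, we have $\Lambda(s,\delta)\le\Lambda(t,\delta)+\frac{d^2}2\log(t/s)$. Since $A\ge N^2/\theta$, it follows that
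\begin{equation}\label{eq:slow}
1\le\lambda(s)/\lambda(t)\le(t/s)^\theta.
\end{equation}
Hence $\cE$ is increasing, and $h_b\le(t_B/t_b)h_B$ for $b\le B$. The sets $S_b$ are nested, so for executed batches $b\le B$,
\begin{equation}\label{eq:J}
1\le J_B\le J_b\le(t_B/t_b)^\theta J_B,\qquad d(S_b)\le J_b\le d.
\end{equation}
Finally, every nonincreasing $\phi\ge0$ satisfies
\begin{equation}\label{eq:riemann}
\sum_{b=1}^Bn_b\phi(t_b)\le\int_0^{t_B}\phi(s)\,ds.
\end{equation}

\begin{lemma}\label{lem:sum}
For $1\le j\le d$,
\[
\sum_{b\ge0}\lambda_b^N\,t_b^{-j/2}\,e^{-(1+\theta)\lambda_b/j}\le C\delta\,e^{-\theta A/(2N)}.
\]
\end{lemma}

\begin{proof}
We have $\lambda_b^Ne^{-\theta\lambda_b/j}\le Ce^{-\theta\lambda_b/(2N)}$. The definition of $\Lambda$ gives $t_b^{-j/2}e^{-\lambda_b/j}\le\delta$ and $\lambda_b\ge A-\log(\delta\sqrt{t_b})$. So a term with $t_b\le\delta^{-2}$ is at most $C\delta e^{-\theta A/(2N)}(\delta\sqrt{t_b})^{\theta/(2N)}$. A term with $t_b>\delta^{-2}$ is at most $Ce^{-\theta A/(2N)}t_b^{-1/2}$. Since $t_b\ge(1+\theta)t_{b-1}$, both groups of terms are dominated by geometric series of the stated size.
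\end{proof}

\begin{lemma}\label{lem:elim}
If $A$ is large enough, independently of $\delta$ and $T_*$, then with probability at least $1-\delta/12$ every set $S_b$ that the algorithm forms, $b\ge1$, contains $x^*$ and satisfies $\max_{x\in S_b}\Delta_x\le8h_{b-1}$.
\end{lemma}

\begin{proof}
We may generate the noise from one independent sequence per point. Let $\bar\xi_{x,n}$ be the average of the first $n$ terms at $x$. For $b\ge0$, consider the event
\begin{equation}\label{eq:good}
\bar\xi_{x,n}\le h_b+\Delta_x/4\quad\text{and}\quad-\bar\xi_{x^*,n}\le h_b+\Delta_x/4\qquad\text{for all }x\ne x^*,\ n\ge\kappa t_b.
\end{equation}
Apply \eqref{eq:max2} conditionally on $f$. The event fails with probability at most
\[
2e^{-2\lambda_b}\sum_{x\ne z}\E\exp\Big(-\frac{\kappa t_b(f(x)-f(z))^2}{32\sigma^2}\Big)\le Ce^{-2\lambda_b}t_b^{-1/2},
\]
because $\E e^{-sG^2}=(1+2s\operatorname{Var}G)^{-1/2}$ for a centered Gaussian $G$. For the first $b$ with $t_b\ge(A/\delta)^2$, we also require \eqref{eq:good} with $h_b$ replaced by $0$. This fails with probability at most $Ct_b^{-1/2}\le C\delta/A$. By Lemma \ref{lem:sum}, the total failure probability is at most $\delta/12$ for large $A$.

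Suppose that all these events hold, that $x^*\in S_b$, and that $S_{b+1}$ is formed. By time $t_b$, each point of $S_b$ has been queried at least $\kappa t_b$ times. Therefore $\hat\mu(x)-\hat\mu(x^*)\le2h_b-\Delta_x/2$ for $x\in S_b$. In an ordinary elimination step, $x^*$ thus survives, and any other survivor has $-2h_b\le2h_b-\Delta_x/2$, that is, $\Delta_x\le8h_b$. In the final selection the same inequality holds with $h_b=0$, so $x^*$ is selected.
\end{proof}

In an executed batch, let $Z_{b,i}=(\sigma\sqrt{n_b})^{-1}\sum_te_i(x_t)\xi_t$, with the sum over the batch. The design is fixed before the batch begins. So, given $f$ and the earlier data, the $Z_{b,i}$ are independent standard normal variables. The restriction of $f$ to $S_b$ lies in $H_{S_b}$, and hence
\begin{equation}\label{eq:ghat}
\hat g_b=n_b\big(f-\ip{p_b}f\big)+\zeta_b,\qquad\zeta_b=\sigma\sqrt{n_b}\sum_iZ_{b,i}e_i.
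\end{equation}
The conditional variance of $\zeta_b(x)$ is $\sigma^2n_bv_{p_b}(x)$. Put $\chi_b=\sum_iZ_{b,i}^2$. By \eqref{eq:lev}, $\|\zeta_b\|_\infty^2\le\sigma^2n_b\chi_b/\kappa$. Define
\[
M_B=-\sum_{b=1}^B\zeta_b(x^*),\qquad X_B=\sum_{b=1}^B\sqrt{t_b/t_B}\,\chi_b.
\]
Both sums omit batches that are not executed, and the first also omits those with $x^*\notin S_b$.

The next lemma is where the prior pays for part of the confidence.

\begin{lemma}\label{lem:noise}
If $A$ is large enough, independently of $\delta$ and $T_*$, then with probability at least $1-\delta/6$ the conclusion of Lemma \ref{lem:elim} holds and every executed batch $B$ satisfies
\[
X_B\le8\lambda_B,\qquad M_B\le\sigma\sqrt{2\lambda_BV_B(x^*)/J_B}+2\sqrt\kappa\,\cE(t_B).
\]
\end{lemma}

\begin{proof}
Fix $B\ge1$ and $1\le j\le d$. Let $F_{B,j}$ be the event that
\[
d\big(\{x:\Delta_x\le16N^{1/\theta}h_B\}\big)\ge j.
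\]
It depends only on $f$. On this event, some $j$ differences of values of $f$, with a nonsingular covariance matrix, are all at most $16N^{1/\theta}h_B$ in absolute value. There are finitely many such families, and each has a bounded density. Thus
\begin{equation}\label{eq:tie}
\Pr(F_{B,j})\le Ch_B^j\le C\lambda_B^Nt_B^{-j/2}.
\end{equation}

Now condition on $f$. The predictable variance of $M_B$ is $\sigma^2W_B$ with $W_B\le t_B/\kappa$. Put $\bar W=\max(W_B,\kappa t_B)$. Cover $[\kappa t_B,t_B/\kappa]$ by at most $C$ intervals $[s,(1+\theta)s]$. On each of them, apply \eqref{eq:max1} with threshold $(1+\theta)\sigma\sqrt{2\lambda_Bs/j}$ and variance bound $(1+\theta)s$. This gives
\begin{equation}\label{eq:Mbad}
\Pr\Big\{M_B>(1+\theta)\sigma\sqrt{2\lambda_B\bar W/j}\ \Big|\ f\Big\}\le Ce^{-(1+\theta)\lambda_B/j}.
\end{equation}
Also, $\E[e^{X_B/4}\mid f]\le\prod_{b\le B}(1-\frac12\sqrt{t_b/t_B})^{-N/2}\le C$, because the $t_b$ grow geometrically. Hence
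\begin{equation}\label{eq:Xbad}
\Pr\{X_B>8\lambda_B\mid f\}\le Ce^{-2\lambda_B}.
\end{equation}
Multiply these bounds by \eqref{eq:tie}, and sum over $B$ and $j$ using Lemma \ref{lem:sum}. For large $A$, outside an event of probability $\delta/12$, there is no pair $(B,j)$ for which $F_{B,j}$ occurs together with the event in \eqref{eq:Mbad} or in \eqref{eq:Xbad}.

Assume this and the conclusion of Lemma \ref{lem:elim}. Let $B$ be executed, let $i$ attain the maximum defining $J_B$, and put $j=d(S_i)\ge J_B$. Since $J_B\ge1$, we have $(t_B/t_i)^\theta\le N$, and so $h_{i-1}\le2N^{1/\theta}h_B$. All gaps in $S_i$ are at most $8h_{i-1}$, so $F_{B,j}$ occurs. Therefore $X_B\le8\lambda_B$ and $M_B\le(1+\theta)\sigma\sqrt{2\lambda_B\bar W/J_B}$. To finish, note that $W_B\le V_B(x^*)$ and
\[
(1+\theta)\sqrt{\bar W}\le\sqrt{W_B}+\sqrt{\kappa t_B}+\theta\sqrt{t_B/\kappa}\le\sqrt{W_B}+2\sqrt{\kappa t_B}.\qedhere
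\]
\end{proof}

The next two lemmas are deterministic. They bound the cost of the bonus.

\begin{lemma}\label{lem:hardy}
Let $p(s)$, $0<s\le\tau$, be a piecewise constant probability vector on $j+1$ points, with all entries less than $1$. Put $W_x(s)=\int_0^s(1/p_x-1)\in(0,\infty]$. Then
\[
\int_0^\tau\sum_x\frac{1-p_x(s)}{2\sqrt{W_x(s)}}\,ds\le\sqrt{j\tau}.
\]
\end{lemma}

\begin{proof}
Let $z_x(s)=s^{-1}\int_0^s(1-p_x)\in(0,1]$, so that $\sum_xz_x=j$. The map $z\mapsto z/(1-z)$ is convex, so $W_x(s)\ge sz_x/(1-z_x)$. Define
\[
\varphi(z)=\int_0^z\frac12\sqrt{\frac{1-y}y}\,dy,\qquad\psi(z)=2z\varphi'(z)-\varphi(z)=\sqrt{z(1-z)}-\varphi(z).
\]
Both functions are concave, since $\varphi'$ and $\psi'(z)=-\frac12\sqrt{z/(1-z)}$ are decreasing. Using $sz_x'=1-p_x-z_x$, we get
\[
\frac{1-p_x}{2\sqrt{W_x}}\le\frac{(1-p_x)\varphi'(z_x)}{\sqrt s}=\frac d{ds}\Big[\sqrt s\,\varphi(z_x)\Big]+\frac{\psi(z_x)}{2\sqrt s}.
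\]
Sum over $x$, integrate, and apply Jensen's inequality to $\varphi$ and to $\psi$. The result is at most $(j+1)\sqrt\tau\,(\varphi+\psi)(j/(j+1))=\sqrt{j\tau}$.
\end{proof}

\begin{lemma}\label{lem:bonus}
Let $B$ be executed, $x\in S_B$, and $\tau=\max(t_B,T_*)$. Put
\[
\Sigma_B(x)=\sigma\sqrt{2\lambda_BV_B(x)/J_B}+\sum_{b=1}^B\big(\ip{q_b}{c_b}-c_b(x)\big).
\]
Then
\[
\Sigma_B(x)\le\sigma\sqrt{2t_0\lambda(1)}+\min\Big\{C_N\kappa^{-1/2}\cE(t_B),\ \big(\omega(\tau)+C_N\sqrt\kappa\big)\cE(\tau)\Big\}.
\]
\end{lemma}

\begin{proof}
Under both bonus rules,
\begin{equation}\label{eq:w}
\alpha_b\le\sqrt{\lambda_b},\qquad0\le w_b\le\kappa^{-3/2}n_b/\sqrt{t_b}.
\end{equation}
For $d<N-1$, this follows from $v_{p_b}\le1/\kappa$. For $d=N-1$, we also use $v_{p_b}=1/p_b-1\ge\kappa$, which gives $V_b\ge\kappa t_b$.

By \eqref{eq:slow} and \eqref{eq:J}, $|\alpha_b-\alpha_B|\le\sqrt{\lambda_B}\,((t_B/t_b)^\theta-1)$. Moreover, $\int_0^t((t/s)^\theta-1)s^{-1/2}ds\le8\theta\sqrt t$. By \eqref{eq:riemann} and \eqref{eq:w}, replacing every $\alpha_b$ by $\alpha_B$ therefore changes $\Sigma_B(x)$ by at most $16\kappa^{5/2}\cE(t_B)$. Using \eqref{eq:pq}, we obtain
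\begin{equation}\label{eq:PP}
\Sigma_B(x)\le\sigma\sqrt2\,\big(P+(1+4N\kappa)P'\big)+16\kappa^{5/2}\cE(t_B),
\end{equation}
where
\[
P=\sqrt{\lambda_BV_B(x)/J_B}-\alpha_B\sum_{b=1}^Bw_b(x),\qquad P'=\alpha_B\sum_{b=1}^B\ip{p_b}{w_b}.
\]
By \eqref{eq:J}, $d(S_b)\le(1+\kappa)J_B$ whenever $t_b\ge\kappa t_B$.

\emph{Case $d=N-1$.} The sum in $P$ telescopes, so $P=\alpha_B\sqrt{t_0}\le\sqrt{t_0\lambda(1)}$. Interpolate $V_b(z)$ linearly in time to obtain $V(s,z)$. Then
\[
\ip{p_b}{w_b}=\int_{t_{b-1}}^{t_b}\sum_{z\in S_b}\frac{1-p_b(z)}{2\sqrt{V(s,z)}}\,ds.
\]
Consider an interval $(s_1,s_2]\subseteq(t_0,t_B]$, and let $S$ be the active set just after $s_1$. Extend the later designs by zero to $S$. For $z$ active at time $s$, we have $V(s,z)\ge\int_{s_1}^s(1/p_z-1)$. By Lemma \ref{lem:hardy}, the interval contributes at most $\sqrt{d(S)(s_2-s_1)}$. Splitting $(t_0,t_B]$ at $\max(t_0,\kappa t_B)$ gives
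\[
P'\le\alpha_B\Big(\sqrt{N\kappa t_B}+\sqrt{(1+\kappa)J_Bt_B}\Big)\le(1+C_N\sqrt\kappa)\sqrt{t_B\lambda_B}.
\]

\emph{Case $d<N-1$.} Treat the batches with $t_b<\kappa t_B$ separately. By \eqref{eq:lev} and \eqref{eq:riemann},
\[
P'\le\sqrt{\lambda_B}\Big(N\sqrt{\kappa t_B}+(1+\kappa)\int_0^{t_B}\frac{ds}{2\sqrt{\max(s,T_*)}}\Big)\le\big(\omega(\tau)-\tfrac12+C_N\sqrt\kappa\big)\sqrt{t_B\lambda_B}.
\]
Next, put $y=(V_B(x)-t_0)/J_B\le t_B/\kappa$ and $s=\min(\tau,4t_B/\kappa)\ge t_B$. Then
\[
P\le\sqrt{t_0\lambda_B}+\sqrt{\lambda_B}\Big(\sqrt y-\frac y{2\sqrt\tau}\Big)\le\sqrt{t_0\lambda(1)}+\tfrac12\sqrt{s\lambda_B},
\]
because the bracket is at most $\sqrt\tau/2$ and at most $\sqrt{t_B/\kappa}$. We have $s\lambda_B\le4t_B\lambda_B/\kappa$. By \eqref{eq:slow}, we also have $s\lambda_B\le(4/\kappa)^\theta s\lambda(s)\le(1+\kappa)\tau\lambda(\tau)$.

In each case, substituting into \eqref{eq:PP} and using $\cE(t_B)\le\cE(\tau)$ gives both bounds.
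\end{proof}

\begin{lemma}\label{lem:match}
On the event of Lemma \ref{lem:noise}, every executed batch $B$ satisfies
\[
U_B(x^*)+\sum_{b=1}^B\ip{q_b}{\hat g_b}\le C_N\sqrt\kappa\,\cE(t_B).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ghat} and Lemma \ref{lem:elim}, $\|\hat g_b\|_\infty\le16n_bh_b+\sigma\sqrt{n_b\chi_b/\kappa}$. By \eqref{eq:slow} and \eqref{eq:riemann}, $\sum_{b\le B}\sqrt{t_b/t_B}\,n_b\lambda_b/t_b\le3\lambda_B$. Together with $X_B\le8\lambda_B$ and \eqref{eq:w}, these give
\begin{equation}\label{eq:energy}
\sum_{b=1}^B\sqrt{\frac{t_b}{t_B}}\,\frac{\|\hat g_b\|_\infty^2}{n_b}\le\frac{C_N\sigma^2\lambda_B}\kappa,\qquad
\sum_{b=1}^B\sqrt{\frac{t_b}{t_B}}\,\frac{\|c_b\|_\infty^2}{n_b}\le\frac{C_N\sigma^2\lambda_B}{\kappa^3}.
\end{equation}

We use the standard potential for regret matching \cite{hart}. Since $\ip{q_b}{u_b}=0$, the choice of $q_b$ gives $\sum_{x\in S_b}(U_{b-1}(x))_+u_b(x)=0$. The inequality $(a+u)_+^2\le(a_++u)^2$ then yields
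\[
\sum_{x\in S_b}(U_b(x))_+^2\le\sum_{x\in S_{b-1}}(U_{b-1}(x))_+^2+N\|u_b\|_\infty^2.
\]
Sum over $b$, and use $\|u_b\|_\infty\le2\|\hat g_b\|_\infty+2\|c_b\|_\infty$, the bound $n_b\le2\theta t_B\sqrt{t_b/t_B}$, and \eqref{eq:energy}. We obtain
\[
(U_B(x^*))_+^2\le C_N\theta\kappa^{-3}\cE(t_B)^2=C_N\kappa\,\cE(t_B)^2.
\]

For the other term, $\ip{p_b}{\hat g_b}=0$, so \eqref{eq:pq} gives $\ip{q_b}{\hat g_b}\le4N\kappa\|\hat g_b\|_\infty$. By \eqref{eq:riemann}, $\sum_bn_b\sqrt{t_B/t_b}\le2t_B$. The Cauchy--Schwarz inequality and \eqref{eq:energy} now give $\sum_b\|\hat g_b\|_\infty\le C_N\kappa^{-1/2}\cE(t_B)$, which completes the proof.
\end{proof}

We can now state the regret bound. In it, $R_T$ counts all rounds, including the warm-up.

\begin{theorem}\label{thm:upper}
Fix $K$, $\sigma$ and $\epsilon\in(0,1)$. There are parameters $\kappa,A,T_1$ and a constant $C$, depending only on these, such that the following holds for every $\delta\in(0,1)$ and every target horizon $T_*$. With probability at least $1-\delta$, GP-ACM satisfies both
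\begin{align}
R_T&\le\min\Big\{\sqrt{C_1T\beta_T\gamma_T},\ \ C\sqrt{T(1+\Lambda(T,\delta))},\ \ \frac C\delta\Big\}&&\forall T\ge1,\label{eq:mainA}\\
R_T&\le(\omega(T)+\epsilon)\,\sigma\sqrt{2T\Lambda(T,\delta)}+C\sqrt{T+\log(1/\delta)}&&\forall T\ge T_*.\label{eq:mainB}
\end{align}
In particular, if $K$ is nonsingular, then \eqref{eq:mainB} holds with $\omega(T)=1$ for all $T\ge1$.
\end{theorem}

\begin{proof}
\emph{Main stage.} Let $\tilde R_t$ be the regret of its first $t$ rounds. It uses no warm-up data, so the lemmas above apply under the prior. With probability at least $1-\delta/4$, the event of Lemma \ref{lem:noise} holds and $\|f\|_\infty\le\sqrt{2\log(12N/\delta)}$. We work on this event, where $\tilde R_{t_0}\le C\sqrt{1+L}$.

For an executed batch $B$, equation \eqref{eq:ghat} and the definition of $U_B$ give
\[
\tilde R_{t_B}-\tilde R_{t_0}=\sum_{b=1}^B\hat g_b(x^*)+M_B
=U_B(x^*)+\sum_{b=1}^B\ip{q_b}{\hat g_b}+M_B+\sum_{b=1}^B\big(\ip{q_b}{c_b}-c_b(x^*)\big).
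\]
By Lemmas \ref{lem:noise} and \ref{lem:match}, this is at most $\Sigma_B(x^*)+C_N\sqrt\kappa\,\cE(t_B)$. With $\tau=\max(t_B,T_*)$, Lemma \ref{lem:bonus} yields
\begin{equation}\label{eq:batch}
\tilde R_{t_B}\le C\sqrt{1+L}+\min\big\{C\cE(t_B),\ (\omega(\tau)+C_N\sqrt\kappa)\cE(\tau)\big\}.
\end{equation}

Given $T$, let $B$ be the last executed batch with $t_{B-1}<T$. Once the active set is a singleton, only $x^*$ is queried. Hence $\tilde R_T\le\tilde R_{t_B}$, and $\tilde R_T\le\tilde R_{t_0}$ if there is no such batch. We have $t_B\le(1+2\theta)T$ and $t_B\le2(A/\delta)^2$. Also $\cE((1+2\theta)T)\le(1+\theta)\cE(T)$ and $\cE(2(A/\delta)^2)=2\sigma A^{3/2}/\delta$. So \eqref{eq:batch} and \eqref{eq:Lfacts} give
\begin{equation}\label{eq:coreA}
\tilde R_T\le C\min\big\{\sqrt{T(1+\Lambda(T,\delta))},\ 1/\delta\big\}\qquad\forall T\ge1.
\end{equation}
If $T\ge T_*$, then $\tau\le(1+2\theta)T$, and so $\omega(\tau)\le\omega(T)+\theta$. Since $\cE(T)\le\sigma\sqrt{2T\Lambda}+\sigma\sqrt{2AT}$, we get
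\begin{equation}\label{eq:coreB}
\tilde R_T\le(\omega(T)+C_N\sqrt\kappa)\,\sigma\sqrt{2T\Lambda(T,\delta)}+C\sqrt{T+L}.
\end{equation}
Choose $\kappa$ so that $C_N\sqrt\kappa\le\epsilon$, and then choose $A$ as Lemmas \ref{lem:elim} and \ref{lem:noise} require. No constant so far depends on $T_1$.

\emph{Warm-up.} We follow \cite{srinivas}, using one-sided bounds. In round $t\le T_1$, we require $f\le m_{t-1}+\beta_t^{1/2}\sigma_{t-1}$ at all $N$ points, and $f\ge m_{t-1}-\beta_t^{1/2}\sigma_{t-1}$ at $x_t$. Each of these $N+1$ inequalities fails with probability at most $\frac12e^{-\beta_t/2}$. The total failure probability is at most $\frac{N+1}{2N}\delta\le\frac34\delta$. If they all hold, then
\begin{equation}\label{eq:warm}
R_T\le2\beta_T^{1/2}\sum_{t\le T}\sigma_{t-1}(x_t)\qquad(T\le T_1).
\end{equation}
By \eqref{eq:info}, the first bound in \eqref{eq:mainA} follows for $T\le T_1$.

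A point queried $n$ times has posterior variance at most $\min(1,\sigma^2/n)$. So the sum in \eqref{eq:warm} is at most $N+2\sigma\sqrt{NT}$. Moreover $R_T\le R_{T_1}+\tilde R_T$ and $1+\Lambda\le d\beta_T$. With \eqref{eq:coreA}, these show that $R_T\le C_0\sqrt{T\beta_T}$ for $T\ge T_1$, where $C_0$ does not depend on $T_1$, $T_*$ or $\delta$. Since $\gamma_T\uparrow\infty$, we can choose $T_1$ with $C_1\gamma_{T_1}\ge C_0^2$. The first bound in \eqref{eq:mainA} then holds for all $T$.

With $T_1$ fixed, $R_{T_1}\le C\sqrt{1+L}$. Adding this to \eqref{eq:coreA} and \eqref{eq:coreB} proves the remaining bounds.
\end{proof}

\begin{remark}
The bound \eqref{eq:mainA} is never larger than that of GP-UCB, at the same confidence. For a fixed kernel, its ratio to the GP-UCB bound tends to zero as $T\to\infty$, uniformly in $\delta$. For fixed $\delta$, it is bounded in $T$, and it improves the bound $O(\delta^{-1}\log(1/\delta))$ implied by \cite{abbasi} to $O(1/\delta)$.
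\end{remark}

\subsection{Lower Bound for All Algorithms}

The proof uses a change of measure, as in \cite{lairobbins}. We apply it around the functions that are nearly constant on a face of a polytope determined by the kernel.

\begin{lemma}\label{lem:lower}
Suppose $\mathbf 1\in H$, and let $\epsilon\in(0,1)$. There is a constant $C$ such that for every algorithm, every $T\ge1$, every $1\le j\le d$ and every $w\ge0$,
\[
\Pr\big\{R_T\ge(1-\epsilon)\sigma w\sqrt{jT}-\sqrt T\big\}\ge T^{-j/2}\exp\Big(-\frac12\Big[\Big(1+\frac C{\sqrt T}\Big)w+C\Big]^2\Big).
\]
\end{lemma}

\begin{proof}
\emph{A face.} Identify $x\in D$ with the functional $g\mapsto g(x)$ on $H$. A subset $S$ then has affine dimension $d(S)$. The convex hull of $D$ is a $d$-dimensional polytope, so it has a face of dimension $j$. Let $S$ be the set of points of $D$ in this face, so that $d(S)=j$. Faces of polytopes are exposed. Hence some $f_S\in H$ is constant on $S$ and smaller by at least $1$ at every other point. If $j=d$, then $S=D$ and we take $f_S=0$.

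\emph{Finitely many perturbations.} We claim that for each probability vector $p$ supported in $S$, there are $u\in H$ and $x\in S$ with
\begin{equation}\label{eq:perturb}
\ip p{u^2}<1,\qquad u(x)-\ip pu>(1-\epsilon)\sqrt j.
\end{equation}
Since $\mathbf 1\in H$, every element of $H_S$ extends to an element of $H$, so it suffices to find $u\in H_S$. If a nonzero element of $H_S$ vanishes on the support of $p$, a suitable multiple of it works. Otherwise $v_p$ is defined, and \eqref{eq:lev} provides $x$ with $v_p(x)\ge j$. Then $u=(1-\epsilon/2)v_p(x)^{-1/2}\sum_ie_i(x)e_i$ works.

The conditions \eqref{eq:perturb} are open in $p$, within the simplex on $D$. By compactness, there are $\rho>0$ and a finite set $\mathcal U\subset H$ with the following property: each $p$ with $p(D\setminus S)\le\rho$ satisfies \eqref{eq:perturb} for some $u=u_p\in\mathcal U$ and some $x\in S$. For all other $p$, set $u_p=0$, and add $0$ to $\mathcal U$.

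\emph{Reference functions.} Put $a=\sigma w/\sqrt T$ and
\[
G=\big(2+a\sqrt j/\rho\big)f_S+\Big\{g\in H:\ \|g\|_\infty\le1,\ \max_Sg-\min_Sg\le T^{-1/2}\Big\}.
\]
The functions that are constant on $S$ form a subspace of codimension $j$ in $H$. So the volume of $G$ in $H$ is at least $cT^{-j/2}$.

Let $f\in G$, and let $p$ be the empirical distribution of any $T$ queries. We claim that their regret for the objective $f+au_p$ is at least
\[
r:=(1-\epsilon)aT\sqrt j-\sqrt T=(1-\epsilon)\sigma w\sqrt{jT}-\sqrt T.
\]
If $p(D\setminus S)>\rho$, then $u_p=0$, and more than $\rho T$ queries have gap at least $a\sqrt j/\rho$. Otherwise, compare with the point $x$ in \eqref{eq:perturb}, and use $f(x)\ge\max f-T^{-1/2}$.

\emph{Change of measure.} Run the algorithm with $f$ uniform on $G$, and let $p$ be the empirical distribution of its queries. For some $u\in\mathcal U$, the event $\mathcal A=\{u_p=u\}$ has probability at least $1/|\mathcal U|$. The likelihood ratio of the history under $f+au$ to that under $f$ is
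\[
\exp\Big(\frac{aZ}{\sigma^2}-\frac{a^2I}{2\sigma^2}\Big),\qquad Z=\sum_{t\le T}u(x_t)\xi_t,\quad I=\sum_{t\le T}u(x_t)^2.
\]
On $\mathcal A$ we have $I\le T$. By \eqref{eq:max1}, with probability at least $1/(2|\mathcal U|)$, the event $\mathcal A$ occurs and $Z\ge-\sigma\sqrt{2T\log(2|\mathcal U|)}$. The ratio is then at least $\exp(-w^2/2-Cw)$.

The prior has a nondegenerate Gaussian density on $H$, which is at least $\exp(-C(1+a^2))$ on $G+au$. For objectives in $G+au$, the event $\mathcal A$ implies $R_T\ge r$. Integrating over these objectives gives
\[
\Pr\{R_T\ge r\}\ge T^{-j/2}\exp\big(-w^2/2-Cw-C-Cw^2/T\big).
\]
Enlarging $C$ gives the stated form.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\mathbf 1\in H$. For each $\epsilon\in(0,1)$ there is a constant $C$ such that, for all $T\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:lowB}
Q_T(\delta)\ge(1-\epsilon)\,\sigma\sqrt{2T\Lambda(T,\delta)}-C\sqrt{T+\log(1/\delta)}.
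\end{equation}
There are also $c,\delta_0>0$, depending only on $K$ and $\sigma$, such that for all $T\ge1$ and $\delta\le\delta_0$,
\begin{equation}\label{eq:lowA}
Q_T(\delta)\ge c\min\big\{\sqrt{T(1+\Lambda(T,\delta))},\ 1/\delta\big\}.
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:lowB} we may assume $\Lambda>0$. Let $j$ attain the maximum in \eqref{eq:Lambda}, and put $\ell=L-\frac j2\log T$, so that $\Lambda=j\ell$. With $C$ from Lemma \ref{lem:lower}, let
\[
w=\frac{\sqrt{2\ell}-C-1}{1+C/\sqrt T}.
\]
If $w<0$, then $\Lambda$ is bounded by a constant, and \eqref{eq:lowB} follows from $Q_T\ge0$. If $w\ge0$, the probability in Lemma \ref{lem:lower} exceeds $T^{-j/2}e^{-\ell}=\delta$. Hence $Q_T(\delta)\ge(1-\epsilon)\sigma w\sqrt{jT}-\sqrt T$. Since $w\ge\sqrt{2\ell}-C-1-C\sqrt{2L/T}$, this proves \eqref{eq:lowB}.

Now take $\epsilon=1/2$ and $j=1$ in Lemma \ref{lem:lower}. The choice $w=4/\sigma$ gives $\Pr\{R_t\ge\sqrt t\}\ge c_0/\sqrt t$ for all $t\ge1$, with a constant $c_0>0$. For $\delta\le c_0/2$, apply this at $t=\min\{T,\lfloor(c_0/(2\delta))^2\rfloor\}$ to get
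\[
Q_T(\delta)\ge c\min\{\sqrt T,1/\delta\}.
\]
This proves \eqref{eq:lowA} for $T\ge\delta^{-2}$. Next, at horizon $1$, take $w$ to be a small multiple of $\sqrt L$. This gives $Q_T(\delta)\ge Q_1(\delta)\ge c\sqrt L$ for small $\delta$. So for $T\le\delta^{-2}$ we have $\sqrt{T+L}\le CQ_T(\delta)$, and then \eqref{eq:lowB} gives $\sqrt{T\Lambda}\le CQ_T(\delta)$. These two bounds prove \eqref{eq:lowA} in the remaining case.
\end{proof}

\begin{corollary}\label{cor}
Fix $K$ and $\sigma$ with $\mathbf 1\in H$. Uniformly in $T\ge1$ and $\delta\le\delta_0$,
\[
Q_T(\delta)\asymp\min\big\{\sqrt{T(1+\Lambda(T,\delta))},\ 1/\delta\big\}.
\]
Along any sequence with $T\to\infty$ and $\delta\sqrt T\to0$,
\[
Q_T(\delta)=(1+o(1))\,\sigma\sqrt{2T\max_{1\le j\le d}\ j\log\frac1{\delta\,T^{j/2}}}.
\]
\end{corollary}

\begin{proof}
The first claim combines \eqref{eq:mainA} and \eqref{eq:lowA}. For the second, \eqref{eq:Lfacts} gives $\Lambda\to\infty$ and $T+L=o(T\Lambda)$. Combine \eqref{eq:lowB} with \eqref{eq:mainB}, taking $T_*=T$ if $d<N-1$, and let $\epsilon\to0$.
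\end{proof}

\section{Case Studies}\label{sec:cases}

We give two analytic examples. The first concerns GP-ACB, and the second evaluates the optimal regret for common kernels.

\subsection{GP-ACB on Two Points}

GP-ACB \cite{chen} queries a maximizer of $m_{t-1}+\eta^{1/2}\beta_t^{1/2}\sigma_{t-1}$, where
\[
\eta(x)=\frac{m_{t-1}(x)-\min m_{t-1}}{\max m_{t-1}-\min m_{t-1}}.
\]
Theorem 1 of \cite{chen} asserts that $R_T\le\sqrt{nC_1T\beta_T\gamma_T}$ for all $T$, with probability at least $1-\delta^m$. Here $m$ and $n$ are the minimum and maximum of $\eta(x_t)$ over the rounds. The ratio is $0/0$ in the first round. Reading it as $0$ gives $m=0$ and makes the assertion empty, so we read it as a fixed $\eta_0\in(0,1]$.

Let $D=\{1,2\}$, with unit variances and correlation $\varrho\in[0,1)$. When the posterior means differ, $\eta$ equals $1$ at the larger and $0$ at the smaller. GP-ACB is therefore greedy, and $m\ge\eta_0$ on every run. By symmetry, assume $x_1=1$. After $t$ queries at point $1$,
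\[
m_t(1)=\frac{y_1+\dots+y_t}{t+\sigma^2},\qquad m_t(2)=\varrho\,m_t(1).
\]
Consider the event that $f(1)>1$, $f(2)>f(1)+1$, and $\xi_1+\dots+\xi_t>-t$ for all $t\ge1$. By \eqref{eq:max2}, its probability is at least
\[
\Pr\{f(1)>1,\ f(2)>f(1)+1\}\,\big(1-e^{-1/(2\sigma^2)}\big)>0,
\]
and this does not depend on $\delta$. On this event, point $2$ is never queried, so $R_T\ge T$ for all $T$. Since $\gamma_T=O(\log T)$, the asserted bound fails once $\delta^{\eta_0}$ is smaller than this probability.

\subsection{Gaussian, Mat\'ern and Affine Kernels}

The Gaussian and Mat\'ern kernels used in \cite{chen} are strictly positive definite. Thus $d=N-1$, and both theorems apply with $\omega\equiv1$. Take $\delta=T^{-a}$ with $a>0$ fixed. The maximum in \eqref{eq:Lambda} is attained at an integer in $[0,d]$ nearest to $a$. As $T\to\infty$, Corollary \ref{cor} gives
\[
\begin{array}{ll}
Q_T\asymp T^a&\text{if }0<a\le\frac12,\\[3pt]
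Q_T\sim\sigma\sqrt{j(2a-j)\,T\log T}&\text{if }j-\frac12<a\le j+\frac12,\quad1\le j<d,\\[3pt]
Q_T\sim\sigma\sqrt{d(2a-d)\,T\log T}&\text{if }a>d-\frac12.
\end{array}
\]
In all three ranges, the bound \eqref{eq:ucb} has order $\sqrt{NT}\log T$. At the common choice $\delta=1/T$, the optimal regret is asymptotic to $\sigma\sqrt{T\log T}$. This leading term depends neither on the kernel nor on the number of points.

For a singular example, take $D=\{-1,1\}^s$ and $k(x,x')=(1+x^\top x')/(1+s)$. Then $\mathbf 1\in H$, $N=2^s$ and $d=s$. The same formulas apply, and the last transition occurs at $a=s-\frac12$. With a Gaussian kernel on the same points, it occurs at $a=2^s-\frac32$.

\section{Conclusions and Future Work}\label{sec:concl}

We determined the optimal high-probability regret of GP active learning on a finite search space, for every prior whose support contains the constants. We found its order for all horizons and all small $\delta$, and its leading constant when $T\to\infty$ and $\delta\sqrt T\to0$.

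Three questions remain. For $T$ of order $\delta^{-2}$ or larger, we know the order $1/\delta$ but not the constant. For singular kernels, we do not know whether the factor $\omega(T)\le3/2$ can be removed at all horizons at once. Finally, our constants depend on the size and conditioning of $K$ and can be very large. Short runs, such as the experiments in \cite{chen}, fall within the warm-up, where we guarantee only \eqref{eq:ucb}. A sharp formula that is uniform in the kernel would close this gap.

\end{document}
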